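# PES Revisited: A Short Proof of Unbiasedness and the Error Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Priority Edge Sampling (PES) estimates the number of triangles in an edge stream. Its main guarantee, due to Etemadi and Lu, is that the estimate is unbiased with relative standard error about $\Delta_\sigma^{-1/2}$, where $\Delta_\sigma$ counts the triangles in the sample. This paper gives a short, self-contained proof that works for every edge order. We write $\Delta_\sigma^2=\Delta_\sigma+\Delta_\sigma(\Delta_\sigma-1)$. After scaling, the first term is the variance that PES reports, and the second nearly cancels the squared mean. This replaces the covariance calculation and the approximations that follow it by explicit two-sided bounds. We also identify two conditions that the error formula needs, and show that neither can be omitted.

## 1 Introduction

The triangle count $\Delta$ is a basic statistic of a network. When the network arrives as a stream too long to store, $\Delta$ has to be estimated from a sample. The accuracy of the estimate has to be judged from the same sample.

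The PES algorithm of Etemadi and Lu [1] does both. It keeps each edge with probability $p$, and keeps a fraction $q$ of the wedges that begin with a kept edge. If $\Delta_\sigma$ of these wedges are later closed, the main result of [1] (Theorems 2 and 3 there) says that

$$\widehat\Delta=\frac{\Delta_\sigma}{pq}\ \text{ is unbiased,}\qquad RSE(\widehat\Delta)\approx\Delta_\sigma^{-1/2}.\tag{1}$$

Here $RSE=\sqrt{\operatorname{var}}/\Delta$ is the relative standard error.

The derivation in [1] assumes a random edge order and treats the random number $q$ as a constant. It expands the variance into covariances, evaluates three classes of pairs, and collects them in a closed formula. It then approximates that formula and discards all terms but one.

We show that this calculation can be skipped. The surviving term is already visible in $\widehat\Delta^2$, and the other terms need only be bounded. One symmetry of the wedge pool gives both halves of (1).

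The sign $\approx$ is not defined in [1]. We prove it in two senses: on average, with no assumption on the input, and for a single run on a large input. Precision also forces some corrections. The intermediate variance formula of [1] is not exact (Section 4.2). In addition, the two sides of the approximation need not be asymptotically equal if the clustering coefficient is large, or if $q$ is far from the constant that [1] substitutes for it (Section 5).

In summary, this paper gives: 1) a short proof of both statements in (1) for arbitrary edge orders; 2) explicit bounds on the error of the approximation; 3) examples showing that the two additional conditions cannot be dropped.

## 2 Background and Related Work

Let $G$ be a simple graph whose edges arrive once each. The order may be fixed or random, but it is independent of the algorithm's coins. We assume $\Delta\ge1$, since otherwise the estimators below always return the correct value 0.

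A *wedge* is a pair of edges with a common endpoint. The *first edge* of a wedge or triangle is the one that arrives earliest. A wedge is *future-closed* if it consists of the two earliest edges of a triangle. There are exactly $\Delta$ future-closed wedges. Table 1 lists the notation.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $\Delta,\ \Lambda$ | Numbers of triangles and wedges in $G$ |
| $\mathcal C=3\Delta/\Lambda$ | Global clustering coefficient |
| $\Phi$ | Number of unordered pairs of triangles sharing an edge |
| $\Phi_1$ | Number of such pairs with the same first edge, averaged over the order |
| $g,\ p$ | Edge sample and its sampling probability, $0<p\le1$ |
| $\sigma,\ n$ | Wedge pool and its capacity, $n\ge1$ |
| $\Lambda_c$ | Number of *candidates*, the wedges whose first edge is in $g$ |
| $\Delta_c$ | Number of future-closed candidates |
| $q=n/\max(n,\Lambda_c)$ | Final sampling rate of the pool |
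| $\bar q=n/(p\Lambda)$ | The constant that replaces $q$ in [1, Lemma 1] |

Always $\Phi_1\le\Phi$. For a uniformly random order $\Phi_1=\Phi/5$, as in [1], because the shared edge must be the earliest of five.

### 2.1 Sampling methods

MASCOT [2] samples edges independently, and TRIÈST [3] keeps them in a reservoir [4]. Neighborhood sampling [5] finds a triangle by extending its first edge. Jha, Seshadhri and Pinar [6] combine an edge reservoir with a wedge reservoir. We take future-closed wedges from their paper, which credits the idea to earlier streaming work. PES combines independent edge sampling with a wedge reservoir.

### 2.2 Methods of analysis

The analysis in [1] is the closest work, and the only analysis of PES that we know. TRIÈST is analyzed by a similar covariance expansion, and its authors note that a reservoir creates nonpositive covariances [3]. Ahmed et al. [7] use martingales to obtain variance estimates with one part for single triangles and one for pairs. For uniform wedge sampling, Türkoğlu and Turk [8] compute a variance factor $1-\mathcal C$, the analogue of our term $\mathcal C/3$.

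Our tools are classical. Conditioning on the first sample is the standard proof of unbiasedness in two-phase sampling [9]. The uniformity of a reservoir is well known [4], and separating the diagonal of a square is the usual second moment method. Our contribution is to match that diagonal with the error reported by PES, so that it need not be evaluated. No result from these papers is assumed below.

## 3 Naive Edge Sampling (NES)

The idea is easiest to see for NES, the baseline in [1]. This section is not needed later.

NES puts each edge in $g$ with probability $p$. It counts the future-closed wedges with both edges in $g$, say $\Delta_g$, and returns $\widehat\Delta_{NES}=\Delta_g/p^2$. Since $\mathbb E\Delta_g=p^2\Delta$, this is unbiased, and

$$\operatorname{var}(\widehat\Delta_{NES})=\frac{\Delta}{p^2}+\left(\frac{\mathbb E[\Delta_g(\Delta_g-1)]}{p^4}-\Delta^2\right).$$

Two distinct future-closed wedges are both counted with probability $p^3$ if they share an edge, and $p^4$ otherwise. So the bracket lies between $-\Delta$ and $2\Phi/p$. Dividing by $\Delta/p^2$ gives the following.

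**Theorem 1.** *For every edge order,*

$$1-p^2\ \le\ RSE(\widehat\Delta_{NES})^2\cdot\mathbb E\Delta_g\ \le\ 1+\frac{2p\Phi}{\Delta}.$$

## 4 Priority Edge Sampling (PES)

### 4.1 The algorithm

PES starts with $g$ and $\sigma$ empty, and handles each arriving edge $e$ as follows.

1. Put $e$ in $g$ with probability $p$.
2. Mark every wedge in $\sigma$ that $e$ completes to a triangle.
3. For each earlier edge $f\in g$ adjacent to $e$, in a fixed order, offer the wedge $\{f,e\}$ to the pool. Suppose it is the $j$th offer of the run. If $j\le n$, insert it. Otherwise, with probability $n/j$, let it replace a uniformly chosen member of $\sigma$.

The offered wedges are exactly the candidates. At the end, $\Delta_\sigma$ is the number of marked wedges in $\sigma$. A wedge in the final pool has been there since its second edge arrived, so it is marked if and only if it is future-closed.

PES returns $\widehat\Delta=\Delta_\sigma/(pq)$ and reports the relative error $\Delta_\sigma^{-1/2}$. Equivalently, it reports the standard error $\widehat\Delta\,\Delta_\sigma^{-1/2}$, whose square is

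$$\widehat V=\frac{\Delta_\sigma}{(pq)^2}.\tag{2}$$

We call $\widehat V$ the *reported variance*. Eq. (2) defines it even when $\Delta_\sigma=0$.

### 4.2 Example

Let $G$ be one triangle with edges arriving in the order $a,b,c$, and let $n=1$. The output is nonzero only if $a\in g$ and the wedge $\{a,b\}$ stays in the pool.

| Case | Probability | $\Lambda_c$ | Chance that $\{a,b\}$ stays | Output if it stays |
|---|---|---|---|---|
| $a\in g,\ b\notin g$ | $p(1-p)$ | 2 | $1/2$ | $2/p$ |
| $a,b\in g$ | $p^2$ | 3 | $1/3$ | $3/p$ |

The mean is 1 and the variance is $2/p$. The formula in [1, Lemma 1] gives variance 2 for every $p$, so it is not an identity. The reason is that $q$ depends on $g$. We therefore condition on $g$.

### 4.3 The unbiased estimator

Write $\mathbb E_g$ for expectation given $g$ and the edge order. This conditioning fixes the list of candidates, and hence $\Lambda_c$, $\Delta_c$ and $q$. The only property of the pool that we use is the following symmetry.

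> **(U)** Given $g$ and the order, the final pool is a uniformly random set of $\min(n,\Lambda_c)$ candidates.

By (U), each candidate is in the final pool with conditional probability $q$, so

$$\mathbb E_g\Delta_\sigma=q\Delta_c.\tag{3}$$

Hence $\mathbb E_g\widehat\Delta=\Delta_c/p$. Each of the $\Delta$ future-closed wedges is a candidate with probability $p$, so $\mathbb E\Delta_c=p\Delta$. This gives the first half of (1).

**Theorem 2.** *For every graph, every edge order, and all $p$ and $n$, we have $\mathbb E\widehat\Delta=\Delta$.*

To verify (U), note that the pool holds all candidates up to offer $n$. At offer $j>n$, it is unchanged with probability $(j-n)/j$, and each possible swap has probability $1/j$. An $n$-set that omits candidate $j$ can arise only from itself. An $n$-set that contains candidate $j$ can arise from $j-n$ earlier pools, each by one swap. In both cases the incoming transition probabilities add up to $(j-n)/j$. A uniform pool therefore stays uniform. ∎

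### 4.4 The variance

By (U), two distinct candidates are both in the pool with conditional probability $\theta q^2$. Here $\theta=1$ if $\Lambda_c\le n$, and $\theta=(1-1/n)/(1-1/\Lambda_c)$ otherwise. In either case,

$$1-\frac1n\le\theta\le1.\tag{4}$$

Put $Z=\Delta_c(\Delta_c-1)/p^2$. Two wedges are both candidates with probability $p$ if they have the same first edge, and $p^2$ otherwise. Summing over ordered pairs of distinct future-closed wedges gives

$$\mathbb EZ=\Delta^2-\Delta+2\Phi_1\frac{1-p}{p}.\tag{5}$$

Now split the square:

$$\widehat\Delta^2=\widehat V+\frac{\Delta_\sigma(\Delta_\sigma-1)}{(pq)^2}.$$

The last term has conditional expectation $\theta Z$. With Theorem 2, this gives the exact counterpart of [1, Lemma 1].

**Lemma 1.** *The true and reported variances satisfy*

$$\operatorname{var}(\widehat\Delta)-\mathbb E\widehat V=\mathbb E[\theta Z]-\Delta^2.$$

The second half of (1) now follows. To state it, let

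$$\kappa=\frac{\operatorname{var}(\widehat\Delta)}{\mathbb E\widehat V},\qquad \mu=p\bar q\Delta=\frac{n\Delta}{\Lambda},\qquad \eta^2=\mathbb E\left[\Big(\frac{\Lambda_c}{p\Lambda}-1\Big)^2\right].$$

Thus $\kappa$ compares the true variance with the reported one, and $\mu$ is the nominal number of triangles in the pool. The number $\eta$ measures the error of the substitution $\Lambda_c=p\Lambda$ made in [1].

**Theorem 3.**

*(a) For every graph, every edge order, and all $p$ and $n$,*

$$1-p\bar q-\frac{\mathcal C}{3}\ \le\ \kappa\ \le\ 1+\frac{2\bar q\,\Phi_1}{\Delta}.\tag{6}$$

*(b) Consider a sequence of inputs with $\bar q\le1$, $\bar q\Phi_1/\Delta$ bounded, $\mu\to\infty$ and $\eta\to0$. Then*

$$RSE(\widehat\Delta)=(1+o(1))\sqrt{\kappa/\mu},\qquad \Delta_\sigma/\mu\to1\ \text{ in probability}.$$

*In particular, if the three error terms in (6) tend to 0, then $RSE(\widehat\Delta)\cdot\Delta_\sigma^{1/2}\to1$ in probability.*

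*Proof.* (a) By Lemma 1, (4) and (5),

$$-\Delta-\frac{\Delta^2}{n}\ \le\ \operatorname{var}(\widehat\Delta)-\mathbb E\widehat V\ \le\ \frac{2\Phi_1}{p}.\tag{7}$$

Any two wedges, equal or not, are both candidates with probability at least $p^2$. Using (3) and $1/q\ge\Lambda_c/n$, we get

$$\mathbb E\widehat V=\frac{\mathbb E[\Delta_c/q]}{p^2}\ \ge\ \frac{\mathbb E[\Delta_c\Lambda_c]}{np^2}\ \ge\ \frac{\Delta\Lambda}{n}.\tag{8}$$

Divide (7) by $\mathbb E\widehat V$ and apply (8). Since $n/\Lambda=p\bar q$ and $\Delta/\Lambda=\mathcal C/3$, the result is (6).

(b) Put $Y=\widehat\Delta/\Delta$ and $R=\bar q/q=\max(n,\Lambda_c)/(p\Lambda)$. The definitions give $\Delta_\sigma=\mu Y/R$ and $\widehat V=\Delta^2YR/\mu$, so

$$\mu\,RSE^2=\kappa\,\mathbb E[YR].\tag{9}$$

Since $n\le p\Lambda$, we have $\mathbb E(R-1)^2\le\eta^2$. Also $\mathbb EY=1$ and $\mathbb EY^2=1+RSE^2$. By Cauchy–Schwarz,

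$$|\mathbb E[YR]-1|=|\mathbb E[Y(R-1)]|\le\eta\,(1+RSE^2).$$

Hence $(\mu-\kappa\eta)RSE^2\le\kappa(1+\eta)$. By (a), $\kappa$ is bounded, so $RSE\to0$ and $\mathbb E[YR]\to1$. Now (9) gives the first claim. By Chebyshev's inequality $Y$ and $R$ tend to 1 in probability, and so does $\Delta_\sigma/\mu=Y/R$. ∎

### 4.5 The discarded terms

For a uniformly random order, two of the error terms in (6) are $p\bar q$ and $2\bar q\Phi/(5\Delta)$. Up to a factor $1-p$ in the second, these are the terms that [1] assumes negligible.

The finer approximation [1, Eq. 10] also follows. Under the hypotheses of (b), multiply Lemma 1 by $\mu/\Delta^2$ and use (5):

$$\mu\,RSE^2=1-p\bar q+\frac{2\Phi_1}{\Delta}(\bar q-p\bar q)-\xi+o(1),\qquad \xi=\frac{\mu\,\mathbb E[(1-\theta)Z]}{\Delta^2}.$$

By (4) and (5),

$$0\le\xi\le\frac{\mathcal C}{3}\Big(1+\frac{2\bar q\Phi_1}{\mu\Delta}\Big)=\frac{\mathcal C}{3}+o(1).$$

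With $\Phi_1=\Phi/5$, this is the formula of [1] apart from $\xi$. That term is lost there in the step $n-1\approx n$.

The condition $\eta\to0$ has a simple sufficient form. For a fixed order, let $a_e$ count the wedges with first edge $e$. Then $\Lambda_c=\sum_{e\in g}a_e$, $\sum_e a_e=\Lambda$ and $a_e\le2d_{\max}$, where $d_{\max}$ is the maximum degree. So $\Lambda_c$ has mean $p\Lambda$ and variance at most $2d_{\max}p\Lambda$, and

$$\eta^2\le\frac{2d_{\max}}{p\Lambda}.\tag{10}$$

## 5 Tests on Explicit Graphs

Theorem 3 involves two quantities, $\mathcal C$ and $\eta$, that are absent from the statement in [1]. The following graphs show that both are needed.

### 5.1 The clustering coefficient

Let $G$ consist of $\Delta$ vertex-disjoint triangles, so $\mathcal C=1$ and $\Phi=0$. Fix $p$ and $n$, and let $\Delta\to\infty$. The ratios $\Delta_c/(p\Delta)$ and $\Lambda_c/(3p\Delta)$ are bounded, and they tend to 1 in probability by the law of large numbers. Therefore

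$$\frac{\mathbb E\widehat V}{\Delta^2}\to\frac3n,\qquad\frac{\mathbb E[\theta Z]}{\Delta^2}\to1-\frac1n.$$

Lemma 1 gives $RSE^2\to2/n$, so $\kappa\to2/3$. The lower bound in (6) is thus attained in the limit, however small $p$ is and however large $n$ is.

### 5.2 The number of candidates

Let $G$ be the disjoint union of $k^7$ triangles and a star with $k^4$ edges. Take $p=k^{-5}$ and $n=k^2$, and let $k\to\infty$. Then

$$\Lambda\sim k^8/2,\qquad\bar q\sim2/k,\qquad\mu\sim2k,\qquad\mathcal C\to0,\qquad\Phi=0.$$

All error terms in (6) vanish, so $\kappa\to1$. By (8), $RSE^2\ge\kappa/\mu\sim1/(2k)$.

With probability at least $1-1/k$, no star edge enters $g$. PES then behaves as it would on the triangles alone. That smaller input has $\bar q=1/3$, $\mu=k^2/3$ and, by (10), $\eta\to0$. Applying Theorem 3(b) to it gives $\Delta_\sigma/k^2\to1/3$ in probability.

Hence on $G$ we have $RSE\cdot\Delta_\sigma^{1/2}\to\infty$ in probability. The reported variance is asymptotically correct on average, as (a) guarantees, but it is far too small in a typical run.

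## 6 Conclusion and Discussion

Given the edge sample, the pool of PES is a uniform subset of the candidates. Applied to one wedge, this fact proves unbiasedness. Applied to two wedges, it shows that the off-diagonal part of $\widehat\Delta^2$ has expectation close to $\Delta^2$. The diagonal part that remains is the variance PES reports.

The bounds also show in which direction the report can err on average. Only triangles with a common first edge can make it too small. Clustering can make it too large, but when $p\bar q$ is negligible the overstatement is at most a factor $3/2$ in variance. For a single run, the number of candidates must also be stable. By (10), this holds once $p\Lambda$ is much larger than the maximum degree.
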